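# Spurious Eigenvalues in Functional Spectral Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample autocovariance operator of a functional time series is root-$T$ consistent, but it is not self-adjoint, and its small eigenvalues need not estimate anything. This paper determines where they go. When the eigenvalues of the variance operator are $O(j^{-\alpha})$, the sample spectrum on the scale $(\log T)^{-\alpha}$ has a deterministic equivalent that does not involve the long-run variance. If the autocovariance operator is a Volterra convolution, its spectrum is $\{0\}$, yet of the order of $\log T$ sample eigenvalues fill out an explicit curve. I also find the exact threshold between genuine and spurious eigenvalues. For variance eigenvalues $\lambda_j\sim cj^{-\alpha}$ it is $c(2\kappa_\alpha/\log T)^\alpha$, where $\kappa_\alpha=\pi$ for $\alpha\le2$ and $\kappa_\alpha=\pi/\sin(\pi/\alpha)$ for $\alpha\ge2$. No procedure can improve this constant.

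**Keywords:** Autocovariance operator, non-self-adjoint operator, spurious eigenvalues, detection boundary, functional data, weak dependence

## 1 Introduction

Much of functional data analysis consists of estimating an operator and reading off its spectrum. For the variance operator this is safe. Weyl's inequality makes all sample eigenvalues root-$T$ consistent at once, and their limit laws go back to Dauxois et al. (1982).

Hu (n.d.) places such results in a general framework, functional spectral component analysis, whose *base operators* may be non-self-adjoint and may have non-simple spectra. Its delta method covers quantities defined by an integral along a fixed contour. Repeated eigenvalues of the variance operator are handled by grouping sample eigenvalues with a tolerance $c_T$, and any $c_T\to0$ with $\sqrt Tc_T\to\infty$ will do.

A fixed contour cannot see how the sample eigenvalues are arranged near zero, the one spectral point of infinite multiplicity. This paper asks what the sample spectrum of a non-self-adjoint base operator looks like there, and what must replace $c_T$. In finite dimensions, a Jordan block of size $k$ typically splits at the rate $T^{-1/(2k)}$, with a coefficient that depends on the perturbation (Moro et al. 1997). The functional answer is different: the rate is logarithmic and the limit is not random.

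I prove three results for the lag-one autocovariance operator. Theorem 1 gives a deterministic equivalent for its sample spectrum, with no restriction on the population spectrum. Theorem 2 evaluates this equivalent for Volterra convolutions. The sample eigenvalues are then distributed like the values of the Laplace transform of the kernel at the points $\frac12\log T+2\pi ij$, $j\in\mathbb Z$. Theorem 3 gives the sharp replacement for $c_T$ and shows that it is also the boundary for detecting a nonzero eigenvalue by any method.

The closest earlier work comes from three directions. Deterministic perturbation bounds for compact operators (Bandtlow 2008, Güven & Bandtlow 2020) give a logarithmic upper bound under polynomial decay. They do not give its sharp constant or show that sampling error attains it. Statistical rates for the eigenvalues of Koopman operators are obtained by Kostic et al. (2023) under normality.

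The third direction is random matrix theory. Noise is known to move the eigenvalues of large Jordan and Toeplitz matrices onto curves (Davies & Hager 2009, Basak et al. 2020, Sjöstrand & Vogel 2021), and Vogel & Zeitouni (2021) give a deterministic equivalent for noisy determinants. I follow this literature in reducing the problem to a determinant and a least singular value. There the dimension grows and noise is added to the matrix. Here the operator is fixed, and the perturbation is the sampling error of dependent data.

Several tools are borrowed. The comparison operator behind Theorem 2 is a continuous version of the weighted circulants of Reichel & Trefethen (1992); see also Reddy (1993). The constant $\kappa_\alpha$ comes from Paley's problem for entire functions, solved by Govorov (1969), and my argument uses a simple form of the star function of Baernstein (1973). The link between resolvents and value distribution is developed by Nevanlinna (2003). The operators of Section 3.2 are of the type studied by Baranov & Yakubovich (2015).

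## 2 Preliminaries

Let $H$ be a real, separable, infinite-dimensional Hilbert space, complexified when spectra are discussed, and write $(x\otimes y)v=\langle x,v\rangle y$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_1$. For compact $K$, let $s_j(K)$ be its singular values in decreasing order, $\mu_j(K)$ its nonzero eigenvalues with algebraic multiplicity, and $r(K)$ its spectral radius. For trace-class $K$,
$$\det(I-wK)=\prod_j(1-w\mu_j(K)).$$
See Gohberg & Krein (1969) for this formula and for the inequalities of Weyl and Horn.

Let $\{X_t\}$ be a mean-zero, strictly stationary sequence in $H$ with $\mathbb E\|X_t\|^2<\infty$. Put
$$V=\mathbb E(X_t\otimes X_t),\qquad A=\mathbb E(X_t\otimes X_{t+1}),\qquad \widehat A=\frac1T\sum_{t=1}^TX_t\otimes X_{t+1}.$$
The eigenpairs of $V$ are $(\lambda_j,v_j)$, and $\widehat\mu_j=\mu_j(\widehat A)$. By the Cauchy–Schwarz inequality, $A=V^{1/2}WV^{1/2}$ for a contraction $W$. The inequalities of Weyl and Horn then give
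$$\sum_jg(|\mu_j(A)|)\le\sum_jg(s_j(A))\le\sum_jg(\lambda_j)\tag{1}$$
for $g(x)=\log(1+rx)$ and for $g(x)=\log^+(rx)$, $r>0$.

Let $B=I-K$ with $K$ of trace class. Write $t_1(B)\le t_2(B)\le\cdots$ for the min–max values of $|B|$, that is, its eigenvalues below one, followed by ones. They satisfy $|t_j(B)-t_j(B')|\le\|B-B'\|$. For invertible $B$ and $0<\tau<1$, define
$$L_\tau(B)=\operatorname{tr}\log\max(|B|,\tau)=\log|\det B|+\sum_j\log^+\frac{\tau}{t_j(B)}.$$

Throughout,
$$\epsilon=T^{-1/2},\qquad \ell=\tfrac12\log T,\qquad D_R=\{\zeta\in\mathbb C:|\zeta|\le R\}.$$
Integrals over subsets of $\mathbb C$ are with respect to area, and $C$ denotes constants that do not depend on $T$. A *test function* is a $C^2$ function on $\mathbb C$ that vanishes near zero and is constant outside a compact set.

## 3 Base Operators Without Nonzero Eigenvalues

This section describes two families of operators whose spectrum is $\{0\}$. When $A$ is one of them, every nonzero sample eigenvalue is spurious.

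### 3.1 Volterra Convolutions

Let $a$ be a real function on $[0,\infty)$ with $\int_0^\infty|a(x)|e^{-x}dx<\infty$. Define an operator on $L^2[0,1]$ and a Laplace transform by
$$(J_af)(s)=\int_0^sa(s-u)f(u)\,du,\qquad \widetilde a(p)=\int_0^\infty a(x)e^{-px}dx.$$
If $A=J_a$, the value of tomorrow's curve at $s$ is correlated only with values of today's curve before $s$. The kernel $x^{\alpha-1}/\Gamma(\alpha)$ gives the fractional integral $J^\alpha$, with $\widetilde a(p)=p^{-\alpha}$.

For a concrete process, let $\varepsilon_t$ be i.i.d. Brownian motions on $[0,1]$ with independent standard normal initial values, and set
$$X_t(s)=\varepsilon_t(s)+\tfrac14\big[(1+s)\varepsilon_{t-1}(0)-\varepsilon_{t-1}(s)\big].\tag{2}$$
Since $\mathbb E\varepsilon_t(s)\varepsilon_t(u)=1+\min(s,u)$, we have $\mathbb EX_{t+1}(s)X_t(u)=\frac14(s-u)_+$. Thus $A=\frac14J^2$.

### 3.2 Rank-One Perturbations

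Let $\alpha>2$ and let $\Lambda=\operatorname{diag}(j^{-\alpha})$ act on square-summable sequences. Define
$$N_\alpha=-\Lambda+y\otimes x,\qquad x_jy_j=j^{-\alpha}b_j,\qquad b_j=\prod_{i\ne j}\big(1-(j/i)^\alpha\big)^{-1},$$
with $x_j,y_j$ real and $|x_j|=|y_j|$. The proof of Lemma 2 shows that $x$ and $y$ are square summable and that the rank-one term removes every eigenvalue of $-\Lambda$.

## 4 Asymptotic Theory

### 4.1 A Deterministic Equivalent

**Assumption 1.** *$\lambda_j=O(j^{-\alpha})$ for some $\alpha>1$.*

**Assumption 2.** *On a possibly enlarged probability space there are Gaussian Hilbert–Schmidt operators $\mathcal U_T=_d\mathbb N(0,\mathcal K)$ such that*
$$\|\sqrt T(\widehat A-A)-\mathcal U_T\|_{HS}=O_p(\ell^{-q})\quad\text{for every }q>0.$$
*Moreover, for some $b>0$, $\langle\mathcal KM,M\rangle\ge b\|V^{1/2}MV^{1/2}\|_{HS}^2$ for all Hilbert–Schmidt $M$.*

Assumption 2 adds a slow rate and a nondegeneracy condition to the central limit theorem assumed by Hu (n.d., Assumption 4). Section 5 gives primitive conditions for it.

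For trace-class $K$, write
$$F_K(\zeta)=\log|\det(I-\ell^\alpha\zeta K)|,\qquad \mathsf L_T(\zeta)=L_\epsilon(I-\ell^\alpha\zeta A).$$
The function $\mathsf L_T$ is deterministic and is defined outside a countable set. The first lemma says that all sufficiently nonsingular perturbations of size $\epsilon$ have nearly the same log-determinant.

**Lemma 1.** *Let Assumption 1 hold, and fix $R,q,M>0$ and $\nu\in(0,1)$. Suppose that a trace-class operator $K$ satisfies:*

*(a) $\|K-A\|\le\epsilon\ell$ and $\|K-A\|_1\le\epsilon^{2\nu}$;*

*(b) $F_K\le M\ell$ on $D_{2R}$;*

*(c) $t_1(I-\ell^\alpha\zeta K)\ge\epsilon\ell^{-q}$ for all $\zeta\in D_R$ outside a set of area at most $M\ell^{-2}$.*

*Then $\int_{D_R}|F_K-\mathsf L_T|\le C\log\ell$ for large $T$, uniformly in $K$.*

**Theorem 1.** *Under Assumptions 1 and 2, for every $R>0$,*
$$\int_{D_R}|F_{\widehat A}-\mathsf L_T|=O_p(\log\log T).\tag{3}$$
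*Consequently, for every test function $\varphi$, with $\phi(\zeta)=\varphi(1/\zeta)$,*
$$\sum_j\varphi(\ell^\alpha\widehat\mu_j)=\frac1{2\pi}\int\mathsf L_T\,\Delta\phi+O_p(\log\log T).$$

Two features deserve comment.

1. The population statistic $\sum_j\varphi(\ell^\alpha\mu_j(A))$ is the same integral with $F_A$ in place of $\mathsf L_T$. To first order, sampling therefore raises to $T^{-1/2}$ every singular value of $I-\ell^\alpha\zeta A$ that lies below this level.
2. The main term can be of order $\log T$, and it depends on the process only through $A$. The long-run variance $\mathcal K$, which governs the delta-method limits, affects only the remainder.

### 4.2 The Limit Curve

**Assumption 3.** *$A=SJ_aS^{-1}$ for a bounded invertible $S$, and $|\widetilde a(p)|\le C|p|^{-\alpha}$ for $\operatorname{Re}p\ge1$.*

**Theorem 2.** *Under Assumptions 1, 2 and 3, for every test function $\varphi$,*
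$$\sum_j\varphi(\ell^\alpha\widehat\mu_j)=\sum_{j\in\mathbb Z}\varphi\big(\ell^\alpha\,\widetilde a(\ell+2\pi ij)\big)+O_p(\log\log T).\tag{4}$$
*If also $p^\alpha\widetilde a(p)\to c_0\ne0$ as $|p|\to\infty$ in that half-plane, then*
$$\frac1\ell\sum_j\varphi(\ell^\alpha\widehat\mu_j)\to_p\frac1{2\pi}\int_{-\infty}^\infty\varphi\Big(\frac{c_0}{(1+iy)^\alpha}\Big)dy\qquad\text{and}\qquad\ell^\alpha r(\widehat A)\to_p|c_0|.$$

The numbers $\widetilde a(\ell+2\pi ij)$ are the eigenvalues of convolution with $a$ on functions that satisfy $f(s-1)=T^{-1/2}f(s)$. In this sense sampling error acts as a boundary condition.

For the process (2), $\alpha=2$ and $c_0=\frac14$. The sample eigenvalues, multiplied by $(\log T)^2$, are therefore distributed along the cardioid
$$|z|=\tfrac12(1+\cos\arg z),$$
and $(\log T)^2r(\widehat A)\to_p1$, although $r(A)=0$.

### 4.3 The Sharp Threshold

In the setting of Theorem 2 with $c_0\neq0$, a tolerance that decays like a power of $T$ lets through an unbounded number of spurious eigenvalues. The correct tolerance is determined by the largest possible growth of the resolvent. Put
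$$\kappa_\alpha=\frac{\pi}{\sin\big(\pi/\max(\alpha,2)\big)},\qquad d_T=c\Big(\frac{2\kappa_\alpha}{\log T}\Big)^\alpha.$$

**Lemma 2.** *Let $\alpha>1$ and $c>0$.*

*(a) If $\limsup j^\alpha\lambda_j\le c$ and $A$ has finitely many nonzero eigenvalues, then*
$$\log\|(I-wA)^{-1}\|\le(\kappa_\alpha+o(1))(c|w|)^{1/\alpha}\quad\text{as }|w|\to\infty.$$

*(b) Let $A_0=\pi^\alpha J^\alpha$ if $\alpha\le2$, and $A_0=N_\alpha$ if $\alpha>2$. Then $r(A_0)=0$, $s_j(A_0)\sim j^{-\alpha}$, and $\log\|(I-rA_0)^{-1}\|\ge(\kappa_\alpha+o(1))r^{1/\alpha}$ as $r\to+\infty$.*

The classical determinant bound gives (a) with the constant $\pi/\sin(\pi/\alpha)$. That constant is too large for $\alpha<2$, and it diverges as $\alpha\downarrow1$.

**Theorem 3.** *Fix $\alpha>1$, $c>0$ and $\eta\in(0,1)$.*

1. *Suppose that $\limsup j^\alpha\lambda_j\le c$, that $\|\widehat A-A\|=O_p(\epsilon)$, and that $A$ has $m<\infty$ nonzero eigenvalues. With probability tending to one, exactly $m$ sample eigenvalues have modulus at least $(1+\eta)d_T$.*

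2. *Consider the test that rejects $r(A)=0$ when*
$$\sup_{|z|\ge(1+\eta)d_T}\|(zI-\widehat A)^{-1}\|\ge\sqrt T/\ell,$$
*the norm being infinite on the spectrum. Under the conditions of part 1 with $m=0$, its rejection probability tends to zero. Its power tends to one along every sequence of processes with $r(A)\ge(1+\eta)d_T$ and $\|\widehat A-A\|=O_p(\epsilon)$.*

3. *There is a fixed Gaussian process satisfying Assumptions 1 and 2, with $\lambda_j\sim cj^{-\alpha}$ and $r(A)=0$, for which*
$$\mathbb P\big(r(\widehat A)\ge(1-\eta)d_T\big)\to1.$$
*There are also stationary Gaussian processes, indexed by $T$ and having the same $V$, whose autocovariance operators have a real eigenvalue above $(1-\eta)d_T$, and whose laws of $(X_1,\dots,X_{T+1})$ are at total variation distance $o(1)$ from that of the fixed process.*

Thus thresholding just above $d_T$ counts the nonzero eigenvalues consistently, and thresholding just below it does not. By the last statement, no other method can detect all eigenvalues below $d_T$. Parts 1 and 2 use only root-$T$ consistency.

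## 5 Gaussian Approximation

This section verifies Assumption 2 under weak dependence.

**Assumption 4.** *The following hold.*

1. *$\{X_t\}$ is $\beta$-mixing at a geometric rate, and $\mathbb E\langle X_t,v_j\rangle^8\le C\lambda_j^4$ for all $j$.*
2. *In law, $X_t=X_t'+e_t$, where $\{e_t\}$ is i.i.d., has mean zero, is independent of $\{X_t'\}$, and satisfies $\mathbb E(e_t\otimes e_t)\ge b_0V$ for some $b_0>0$.*

**Theorem 4.** *Assumptions 1 and 4 imply Assumption 2, with $\mathcal K$ the long-run variance of $\{X_t\otimes X_{t+1}\}$.*

A finitely dependent Gaussian process satisfies Assumption 4 whenever its spectral density $f(\omega)=\sum_he^{-ih\omega}\mathbb E(X_0\otimes X_h)$ is at least $b_0V$.

This covers (2). Define $\Gamma(\xi,g)(s)=\xi+\int_0^sg$ and $\Psi(\xi,g)=(0,\xi-g)$ on $\mathbb R\oplus L^2[0,1]$. Then
$$f(\omega)=\Gamma(I+\tfrac14e^{-i\omega}\Psi)(I+\tfrac14e^{-i\omega}\Psi)^*\Gamma^*.$$
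Since $\|\Psi\|\le\sqrt2$, both $f(\omega)$ and $V$ lie between $\Gamma\Gamma^*/4$ and $2\Gamma\Gamma^*$. Hence $\lambda_j=O(j^{-2})$ and $f\ge V/8$.

## 6 Discussion

The singular values of $\widehat A$ are uniformly root-$T$ consistent, while its eigenvalues can be wrong by an amount of order $(\log T)^{-\alpha}$. Theorem 3 shows that this loss belongs to the problem and cannot be avoided by changing the estimator.

The results are first-order. They allow $O_p(\log\log T)$ eigenvalues to stay away from the limit curve, and they do not identify the fluctuations around it. The relative error bound $\log\log T/\log T$ decays slowly, so $d_T$ is an asymptotic boundary and should not be used as a finite-sample critical value.

## SUPPLEMENTARY MATERIAL

### Proof of Lemma 1

We use two standard facts. First, if $f$ is entire, $f(0)=1$ and $\log|f|\le M'$ on $D_{2R}$, then
$$\big\|\log|f|\big\|_{L^2(D_R)}\le C_RM'.\tag{5}$$
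Indeed, the Poisson–Jensen formula writes $M'-\log|f|$ as a nonnegative harmonic function plus a sum of Green functions of $D_{2R}$. Each term has $L^2(D_R)$ norm at most $C_R$ times its value at zero. For poles in $D_{3R/2}$ this follows from the square integrability of the logarithm, and for the other terms from Harnack's inequality. The values at zero sum to $M'$.

Second,
$$|L_\tau(B)-L_\tau(B')|\le\|B-B'\|_1/\tau.\tag{6}$$
For matrices this follows from Mirsky's inequality $\sum_j|s_j(B)-s_j(B')|\le\|B-B'\|_1$. The general case follows by finite-rank approximation.

Now let $B=I-\ell^\alpha\zeta A$, $B'=I-\ell^\alpha\zeta K$ and $\tau=\epsilon^\nu$. Both operators are invertible for almost every $\zeta$. By (1),
$$\sum_j\log\big(1+2R\ell^\alpha s_j(A)\big)\le C\ell.$$
The $j$th largest eigenvalue of $|B|$ above one is at most $1+\ell^\alpha|\zeta|s_j(A)$. Therefore, on $D_{2R}$,
$$F_A\le\mathsf L_T\le C\ell,\qquad\sum_j\log\frac1{t_j(B)}\le C\ell-F_A.\tag{7}$$
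By (5), (7) and (b), the functions $F_A$, $\mathsf L_T$ and $F_K$ have $L^2(D_R)$ norm $O(\ell)$. By Cauchy–Schwarz, the exceptional set in (c) contributes $O(1)$ to the integral.

Let $k(\zeta)$ be the number of $j$ with $t_j(B)<2\tau$. By (7), $k\log(1/2\tau)\le C\ell-F_A$, so $\int_{D_R}k\le C$.

For large $T$, condition (a) gives $\|B-B'\|\le R\epsilon\ell^{\alpha+1}\le\tau$ and $\|B-B'\|_1\le\tau$. Write
$$L_\epsilon(B)=L_\tau(B)-\sum_j\log^+\frac{\tau}{\max(t_j(B),\epsilon)},$$
and likewise for $B'$. In both sums only the terms $j\le k$ can be nonzero. Corresponding terms differ by at most $\log(1+R\ell^{\alpha+1})$. Together with (6), this gives
$$|L_\epsilon(B)-L_\epsilon(B')|\le1+Ck\log\ell.$$
Outside the exceptional set,
$$0\le L_\epsilon(B')-F_K=\sum_{j\le k}\log^+\frac{\epsilon}{t_j(B')}\le kq\log\ell.$$
Adding the last two bounds and integrating proves the lemma. ∎

### Proof of Theorem 1

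We show that $K=\widehat A$ satisfies the conditions of Lemma 1 with probability arbitrarily close to one, when $M$ and $T$ are large.

*Condition (a).* Assumption 2 gives $\|\widehat A-A\|=O_p(\epsilon)$. Let $P$ project on $v_1,\dots,v_n$, where $n=\lfloor T^{1/4}\rfloor$. Then
$$\mathbb E\|X_t\otimes X_{t+1}-PX_t\otimes PX_{t+1}\|_1\le2\Big(\operatorname{tr}V\sum_{j>n}\lambda_j\Big)^{1/2}.$$
Hence $\|\widehat A-A\|_1\le n\|\widehat A-A\|+O_p(n^{(1-\alpha)/2})$. Any $\nu<\min\{1/4,(\alpha-1)/8\}$ works.

*Condition (b).* Let $\widetilde V=T^{-1}\sum_{t=1}^{T+1}X_t\otimes X_t$. The argument for (1) applies to $\widehat A$ and $\widetilde V$. With Hadamard's inequality it gives, on $D_{2R}$,
$$F_{\widehat A}\le\sum_j\log\big(1+2R\ell^\alpha\langle\widetilde Vv_j,v_j\rangle\big).$$
By Jensen's inequality, the right side has expectation at most $\sum_j\log(1+4R\ell^\alpha\lambda_j)\le C\ell$.

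*Condition (c).* We need a crude form of the bound of Sankar et al. (2006). If $G$ is an $N\times N$ matrix of independent real standard normals and $Z$ is any complex matrix, then
$$\mathbb P\big(s_N(Z+G)\le t\big)\le2N^{3/2}t.\tag{8}$$
On this event some column lies within $\sqrt Nt$ of the span of the others. Condition on those columns and take a unit normal to their span. Its inner product with the remaining column has a real or imaginary part that is Gaussian with variance at least $1/2$. A union bound gives (8).

Put $\gamma=\ell^{-\alpha-1}$. Let $P$ now project on the eigenvectors with $\lambda_j\ge\gamma$, and let $Q=I-P$. Then $N=\operatorname{rank}P\le C\ell^2$ and $\|QAQ\|\le\gamma$. By the lower bound on $\mathcal K$, we may represent
$$\mathcal U_T=\sqrt b\,\gamma G+\mathcal U',$$
where $G$ is as in (8), acts on the range of $P$, and is independent of $\mathcal U'$.

Fix $\zeta$ with $\ell^{-1}\le|\zeta|\le R$. Put $w=\ell^\alpha\zeta$, so that $|w|\ge1$, and let $\widetilde B=I-w(A+\epsilon\mathcal U_T)$. On the event $\mathcal E=\{\|\mathcal U_T\|\le\ell\}$, the block $Q\widetilde BQ$ has an inverse of norm at most $2$ for large $T$, and $\|\widetilde B\|\le C\ell^\alpha$.

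Only the block $P\widetilde BP$ involves $G$. The Schur complement is therefore $\Sigma=-w\epsilon\sqrt b\,\gamma(Z+G)$, with $Z$ a function of $\mathcal U'$. Apply (8) conditionally on $\mathcal U'$, with $t=\ell^{-5}$. On $\mathcal E$, outside an event of probability $C\ell^{-2}$, block inversion gives
$$\|\widetilde B^{-1}\|\le2+(1+2\|\widetilde B\|)^2\|\Sigma^{-1}\|\le C\ell^{3\alpha+6}/\epsilon.$$

Let $q=3\alpha+7$. By Fubini's theorem, the set of $\zeta\in D_R$ with $t_1(\widetilde B)<2\epsilon\ell^{-q}$ has area $O_p(\ell^{-2})$. By Assumption 2, $\|\widetilde B-(I-w\widehat A)\|\le\epsilon\ell^{-q}$ on all of $D_R$, with probability tending to one. This proves (c), and hence (3).

Finally, $\phi$ is $C^2$ with compact support, and Green's formula gives, for every trace-class $K$,
$$\sum_j\varphi(\ell^\alpha\mu_j(K))=\frac1{2\pi}\int F_K\,\Delta\phi.\tag{9}$$
The second assertion follows. ∎

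### Proof of Theorem 2

Conjugation by $S$ changes the bounds below only by constant factors, so take $A=J_a$. Extend $a$ by zero to the negative axis, and let $A_n$ have kernel $a(s-u+n)$ on $[0,1]^2$. Since $\|A_n\|\le\int_{n-1}^{n+1}|a|$, the series
$$A(\omega)=A+\sum_{n\ge1}\omega^nA_n$$
converges in operator norm for $|\omega|\le e^{-1}$. If $e^{-p}=\omega$, then
$$\big(A(\omega)e^{p\,\cdot}\big)(s)=\int_{-\infty}^1a(s-v)e^{pv}dv=\widetilde a(p)e^{ps}.$$
The same holds with $p+2\pi ij$ in place of $p$. Hence multiplication by $e^{ps}$, which has condition number $1/|\omega|$, conjugates $A(\omega)$ to the operator that is diagonal in the Fourier basis with entries $\widetilde a(p+2\pi ij)$.

In particular $\|A(\omega)\|_1\le C$ on $|\omega|=e^{-1}$, and Cauchy's formula gives $\|A_n\|_1\le Ce^n$.

Take $K=A(\epsilon)$, whose eigenvalues are $m_j=\widetilde a(\ell+2\pi ij)$. We check the conditions of Lemma 1. Condition (a) holds because $\|K-A\|_1\le C\epsilon$. Condition (b) holds because $F_K\le2R\ell^\alpha\sum_j|m_j|\le C\ell$ on $D_{2R}$. For (c), the conjugation gives
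$$t_1(I-\ell^\alpha\zeta K)\ge\epsilon\inf_j|1-\ell^\alpha\zeta m_j|.$$
Only $O(\ell)$ indices have $R\ell^\alpha|m_j|\ge1/2$. For each of them, the set where $|1-\ell^\alpha\zeta m_j|<\ell^{-2}$ is a disc of radius at most $2R\ell^{-2}$. So (c) holds with $q=3$.

Lemma 1 and (3) now give $\int_{D_R}|F_{\widehat A}-F_K|=O_p(\log\ell)$, and (9) gives (4). If $p^\alpha\widetilde a(p)\to c_0$, the sum on the right of (4), divided by $\ell$, is asymptotically a Riemann sum for the stated integral.

This limit implies $\ell^\alpha r(\widehat A)\ge|c_0|-o_p(1)$. For the reverse inequality, let $\ell'=(1-\eta)\ell$ and conjugate $\widehat A$ by multiplication by $e^{\ell's}$. The conjugate of $A$ is a compression of convolution with $a(x)e^{-\ell'x}$. By Plancherel's theorem,
$$r(\widehat A)\le\sup_y|\widetilde a(\ell'+iy)|+e^{\ell'}\|\widehat A-A\|=(|c_0|+o_p(1))(\ell')^{-\alpha}.$$
Let $\eta\downarrow0$. ∎

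### Proof of Lemma 2

*Part (a).* Put $\rho=1/\alpha$ and fix complex unit vectors $x,y$. The function $P(w)=\det(I-wA)$ is a polynomial. Let
$$f(w)=wP(w)\langle(I-wA)^{-1}x,y\rangle,\qquad A_\psi=A+e^{i\psi}\langle\cdot,y\rangle x.$$
Then $P-e^{i\psi}f=\det(I-wA_\psi)$, so $f$ is entire. Also $s_1(A_\psi)\le1+\|A\|$ and $s_{j+1}(A_\psi)\le s_j(A)$. By Jensen's formula, Weyl's inequality and (1), the mean of $\log|P-e^{i\psi}f|$ on $|w|=r$ is at most
$$\log^+\big(r(1+\|A\|)\big)+\sum_j\log^+(r\lambda_j)\le(\alpha+o(1))(cr)^\rho.$$
Averaging over $\psi$ gives the same bound for the mean of $\log\max(|P|,|f|)$.

The function $u=\frac12\log(1+|f|^2)$ is smooth, nonnegative and subharmonic, and
$$u\le\log\max(|P|,|f|)+\log^+(1/|P|)+1.$$
The circular means of $\log^+(1/|P|)$ are bounded. So for each $\vartheta>\alpha c^\rho$ there is $C_0$, independent of $x$ and $y$, such that the mean of $u$ on $|w|=r$ is at most $\vartheta r^\rho+C_0$ for all $r$.

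Let $\beta=\frac\pi2\min(\alpha,2)$. On the sector $0<\theta<\beta$, define
$$U(re^{i\theta})=\int_{-\theta}^\theta u(re^{it})\,dt.$$
Differentiation gives $\Delta U=\int_{-\theta}^\theta\Delta u\,dt\ge0$. Hence
$$U(re^{i\theta})-2\pi\vartheta r^\rho\frac{\sin\rho\theta}{\sin\rho\beta}-2\pi C_0\frac\theta\beta$$
is subharmonic. It is nonpositive on both bounding rays, bounded near zero, and $O(r^\rho)$ at infinity, with $\rho<\pi/\beta$. By the Phragmén–Lindelöf principle it is nonpositive on the sector. Dividing by $2\theta$ and letting $\theta\downarrow0$ gives
$$u(r)\le\frac{\pi\rho\vartheta}{\sin\rho\beta}\,r^\rho+\frac{\pi C_0}\beta.$$
After a rotation, the same bound holds in every direction. We have $\pi/\sin\rho\beta=\kappa_\alpha$, and $|wP(w)|\ge1$ for large $|w|$. Take the supremum over $x,y$ and let $\vartheta\downarrow\alpha c^\rho$.

*Part (b), $\alpha\le2$.* It is known that $s_j(J^\alpha)\sim(\pi j)^{-\alpha}$ (Dostanić 1993). The Neumann series gives
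$$\langle(I-rA_0)^{-1}1,1\rangle=\sum_{k\ge0}\frac{(\pi^\alpha r)^k}{\Gamma(\alpha k+2)}.$$
By Stirling's formula, the logarithm of this sum is asymptotic to $\pi r^{1/\alpha}$.

*Part (b), $\alpha>2$.* Let $\Phi(w)=\prod_j(1+wj^{-\alpha})$. As $n\to\infty$ through integers or half-integers, Riemann sums of a piecewise monotone function give
$$\frac1n\sum_{i\ne n}\log|1-(n/i)^\alpha|\to\int_0^\infty\log|1-t^{-\alpha}|\,dt=\pi\cot(\pi/\alpha)>0.$$
The integer case shows that $b_j$ decays exponentially. The half-integer case, with $|\Phi(w)|\ge|\Phi(-|w|)|$, shows that $1/\Phi\to0$ uniformly on the circles $|w|=(j+\frac12)^\alpha$. The residue theorem then gives
$$\frac1{\Phi(w)}=\sum_j\frac{b_j}{1+wj^{-\alpha}},\qquad\sum_jb_j=1.$$
Hence, for $r>0$, $g(r):=r\langle(I+r\Lambda)^{-1}x,y\rangle=1-1/\Phi(r)$. The rank-one perturbation formulas yield
$$\det(I-rN_\alpha)=\Phi(1-g)=1,\qquad r\langle(I-rN_\alpha)^{-1}x,y\rangle=\frac g{1-g}=\Phi(r)-1.$$
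The first identity extends to complex arguments, so $r(N_\alpha)=0$. The second gives the lower bound, because
$$\log\Phi(r)\sim r^{1/\alpha}\int_0^\infty\log(1+t^{-\alpha})\,dt=\kappa_\alpha r^{1/\alpha}.$$
A rank-one perturbation shifts singular values by at most one index, so $s_j(N_\alpha)\sim j^{-\alpha}$. ∎

### Proof of Theorem 3

*Part 1.* Choose $r_0>0$ smaller than the modulus of every nonzero eigenvalue of $A$. Since $\kappa_\alpha(c/d_T)^{1/\alpha}=\ell$, Lemma 2(a) provides $\nu>0$ such that, for large $T$,
$$\|(zI-A)^{-1}\|\le\epsilon^{-1+\nu}\quad\text{when }(1+\eta)d_T\le|z|\le r_0.\tag{10}$$
With probability tending to one, no operator $A+t(\widehat A-A)$, $0\le t\le1$, has spectrum in this annulus. The number of eigenvalues with modulus above $r_0$ is then constant in $t$, and equals $m$.

*Part 2.* If $m=0$, then (10) holds for all $|z|\ge(1+\eta)d_T$. With probability tending to one, a Neumann series bounds the test statistic by $2\epsilon^{-1+\nu}<\sqrt T/\ell$. Under the alternative, $A$ has an eigenvalue $z$ in this region, and $\|(zI-\widehat A)^{-1}\|\ge1/\|\widehat A-A\|$. So the test rejects with probability tending to one.

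*Part 3: the process.* By scaling, take $c=1$. Let $A_0=WV$ be the polar decomposition of the operator in Lemma 2(b), with $V=|A_0|$. Choose an integer $n$ such that $\theta=(1-1/n)^2>1-\eta$. Set
$$C_0=I,\qquad C_h=C_{-h}^*=(1-1/n)(1-h/n)_+W^h\quad(h\ge1).$$
The powers of a contraction, with adjoints at negative indices, form a positive definite sequence. So do the weights $(1-|h|/n)_+$. Hence the block matrix $[C_{i-j}]$ is at least $I/n$.

There is therefore a stationary Gaussian process with $\mathbb E(X_t\otimes X_{t+h})=V^{1/2}C_hV^{1/2}$. It is finitely dependent and has spectral density at least $V/n$, so Theorem 4 applies. Its autocovariance operator $A=\theta V^{1/2}WV^{1/2}$ has the same nonzero spectrum as $\theta A_0$. Thus $r(A)=0$.

Fix $\theta'\in(1-\eta,\theta)$. Put $z=\theta'd_T$ and $M=V^{1/2}(zI-A)^{-1}V^{1/2}$. Comparing Neumann series gives
$$(I-\theta A_0/z)^{-1}=I+\theta WM.$$
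Since $\kappa_\alpha(\theta/z)^{1/\alpha}=(\theta/\theta')^{1/\alpha}\ell$, Lemma 2(b) provides $\nu>0$ such that, for large $T$,
$$\|M\|\ge\epsilon^{-1-2\nu},\qquad\|(I-A/z)^{-1}\|\ge z\|M\|/\|V\|\ge\epsilon^{-1-\nu}.\tag{11}$$

*Part 3: the spurious eigenvalue.* Here $F_A=0$, so
$$\mathsf L_T(\zeta)\ge\log^+\big(\epsilon\|(I-\ell^\alpha\zeta A)^{-1}\|\big).$$
The right side is nonnegative and subharmonic. By (11), it is at least $\nu\ell$ at the fixed point $\zeta_0=1/(\theta'\kappa_\alpha^\alpha)$. Let $R=1/((1-\eta)\kappa_\alpha^\alpha)>\zeta_0$. The sub-mean-value inequality gives
$$\int_{D_R}\mathsf L_T\ge\pi(R-\zeta_0)^2\nu\ell.$$
If $r(\widehat A)<(1-\eta)d_T$, then $F_{\widehat A}$ is harmonic on $D_R$ and vanishes at zero, so its integral is zero. By (3), this event has probability tending to zero.

*Part 3: the alternatives.* Choose real unit vectors with $Mx=\|M\|y$, and put $\Xi=(y\otimes x)/\|M\|$. Replace $C_1$ by $C_1+\Xi$, and $C_{-1}$ by its adjoint. For large $T$ the new block matrix is at least $I/(2n)$. It defines a stationary Gaussian process with variance $V$ and autocovariance $A+V^{1/2}\Xi V^{1/2}$.

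The nonzero vector $v=(zI-A)^{-1}V^{1/2}x$ satisfies
$$V^{1/2}\Xi V^{1/2}v=V^{1/2}x=(zI-A)v.$$
So $z$ is an eigenvalue of the new autocovariance operator.

Let $\Sigma_0$ and $\Sigma_1$ be the covariance matrices, under the two laws, of the scores $\lambda_j^{-1/2}\langle X_t,v_j\rangle$ with $j\le N$ and $t\le T+1$. The sum of the two Kullback–Leibler divergences is
$$\tfrac12\operatorname{tr}\big[\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\big]\le2n^2T\|\Xi\|_{HS}^2\le2n^2\epsilon^{4\nu}.$$
The bound does not depend on $N$. Pinsker's inequality and the limit $N\to\infty$ complete the proof. ∎

### Proof of Theorem 4

Let $Y_t$ be any centered Hilbert-valued function of $(X_t,X_{t+1})$ with four moments. The coupling lemma of Berbee (1979) replaces $Y_h$ by a copy independent of $Y_0$, except on an event of probability $\beta(h-1)$. Hölder's inequality gives
$$|\mathbb E\langle Y_0,Y_h\rangle|\le2\beta(h-1)^{1/2}(\mathbb E\|Y_0\|^4)^{1/2}.$$
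Consequently, for every finite index set $\mathcal I$,
$$\mathbb E\Big\|\sum_{t\in\mathcal I}Y_t\Big\|^2\le C|\mathcal I|(\mathbb E\|Y_0\|^4)^{1/2}.\tag{12}$$
In particular, the long-run variance $\mathcal K$ of $Z_t=X_t\otimes X_{t+1}-A$ exists and has finite trace.

*Truncation.* Let $P$ project on $v_1,\dots,v_N$, with $N=\lfloor T^{1/100}\rfloor$. The moment condition and Minkowski's inequality give $(\mathbb E\|Z_t-PZ_tP\|_{HS}^4)^{1/2}\le CN^{1-\alpha}$. By (12), compressing either $T^{-1/2}\sum_tZ_t$ or its Gaussian limit by $P$ changes it by $O_p(N^{(1-\alpha)/2})$. We may thus work in dimension $d=N^2$.

*Blocking.* Use blocks of length $p=\lfloor T^{1/10}\rfloor$, separated by gaps of length $g=\lceil\log^2T\rceil$. By (12), discarding the gaps and the last incomplete block costs $O_p(\sqrt{g/p})$. By Berbee's lemma, the block sums $\xi_i$, normalized by $T^{-1/2}$, may be taken independent outside an event of probability at most $T\beta(g-1)=o(1)$. They satisfy $\sum_i\mathbb E\|\xi_i\|^3\le Cp^2T^{-1/2}$.

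*Gaussian coupling.* Yurinskii's coupling (Pollard 2002, Chapter 10, Theorem 10) provides a centered Gaussian vector $G$ with the variance of $\sum_i\xi_i$ such that
$$\mathbb P\Big(\Big\|\sum_i\xi_i-G\Big\|>3\delta\Big)\le CB\Big(1+\frac{|\log B|}d\Big),\qquad B=\frac d{\delta^3}\sum_i\mathbb E\|\xi_i\|^3.$$
For $\delta=T^{-1/20}$ the right side tends to zero.

The variance of $G$ differs from the compression of $\mathcal K$ by $O(g/p)$ in operator norm. Since $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{HS}^2\le d\|\Sigma-\Sigma'\|$, the two Gaussian vectors can be coupled within $O_p(\sqrt{dg/p})$. Every error is bounded by a negative power of $T$, so combining the couplings gives the first part of Assumption 2.

*Nondegeneracy.* Substitute $X_t=X_t'+e_t$ in $\sum_t\langle MX_t,X_{t+1}\rangle$. The terms $\langle Me_t,e_{t+1}\rangle$ are uncorrelated with one another and with all remaining terms. Each has variance at least $b_0^2\|V^{1/2}MV^{1/2}\|_{HS}^2$. The second part of Assumption 2 follows with $b=b_0^2$. ∎

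## References

Baernstein, A. (1973), 'Proof of Edrei's spread conjecture', *Proceedings of the London Mathematical Society* **26**, 418–434.

Bandtlow, O. F. (2008), 'Resolvent estimates for operators belonging to exponential classes', *Integral Equations and Operator Theory* **61**, 21–43.

Baranov, A. D. & Yakubovich, D. V. (2015), 'One-dimensional perturbations of unbounded selfadjoint operators with empty spectrum', *Journal of Mathematical Analysis and Applications* **424**, 1404–1424.

Basak, A., Paquette, E. & Zeitouni, O. (2020), 'Spectrum of random perturbations of Toeplitz matrices with finite symbols', *Transactions of the American Mathematical Society* **373**, 4999–5023.

Berbee, H. C. P. (1979), *Random Walks with Stationary Increments and Renewal Theory*, Mathematisch Centrum, Amsterdam.

Dauxois, J., Pousse, A. & Romain, Y. (1982), 'Asymptotic theory for the principal component analysis of a vector random function: Some applications to statistical inference', *Journal of Multivariate Analysis* **12**, 136–154.

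Davies, E. B. & Hager, M. (2009), 'Perturbations of Jordan matrices', *Journal of Approximation Theory* **156**, 82–94.

Dostanić, M. R. (1993), 'Asymptotic behavior of the singular values of fractional integral operators', *Journal of Mathematical Analysis and Applications* **175**, 380–391.

Gohberg, I. C. & Krein, M. G. (1969), *Introduction to the Theory of Linear Nonselfadjoint Operators*, American Mathematical Society.

Govorov, N. V. (1969), 'Paley's hypothesis', *Functional Analysis and Its Applications* **3**, 115–118.

Güven, A. & Bandtlow, O. F. (2020), 'Quantitative spectral perturbation theory for compact operators on a Hilbert space', arXiv:2005.13891.

Hu, B. (n.d.), 'Asymptotics of functional spectral component analysis', Manuscript, Indiana University.

Kostic, V., Lounici, K., Novelli, P. & Pontil, M. (2023), 'Sharp spectral rates for Koopman operator learning', arXiv:2302.02004.

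Moro, J., Burke, J. V. & Overton, M. L. (1997), 'On the Lidskii–Vishik–Lyusternik perturbation theory for eigenvalues of matrices with arbitrary Jordan structure', *SIAM Journal on Matrix Analysis and Applications* **18**, 793–817.

Nevanlinna, O. (2003), *Meromorphic Functions and Linear Algebra*, American Mathematical Society.

Pollard, D. (2002), *A User's Guide to Measure Theoretic Probability*, Cambridge University Press.

Reddy, S. C. (1993), 'Pseudospectra of Wiener–Hopf integral operators and constant-coefficient differential operators', *Journal of Integral Equations and Applications* **5**, 369–403.

Reichel, L. & Trefethen, L. N. (1992), 'Eigenvalues and pseudo-eigenvalues of Toeplitz matrices', *Linear Algebra and Its Applications* **162–164**, 153–185.

Sankar, A., Spielman, D. A. & Teng, S.-H. (2006), 'Smoothed analysis of the condition numbers and growth factors of matrices', *SIAM Journal on Matrix Analysis and Applications* **28**, 446–476.

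Sjöstrand, J. & Vogel, M. (2021), 'Toeplitz band matrices with small random perturbations', *Indagationes Mathematicae* **32**, 275–322.

Vogel, M. & Zeitouni, O. (2021), 'Deterministic equivalence for noisy perturbations', *Proceedings of the American Mathematical Society* **149**, 3905–3911.
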